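\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\F}{\mathcal{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\spr}{\operatorname{sp}}

\title{True approximations for Lower and Upper bounded $k$-Center when non-uniform bounds have a constant gap or a bounded ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In many clustering tasks each center $i$ has its own minimum cluster size $L_i$ and its own maximum cluster size $U_i$. The published constant factor approximations for $k$-Center and $k$-Supplier with such bounds assume that one of the two bounds is the same at all centers. We remove this assumption in two regimes, and our solutions satisfy every lower bound, every upper bound and the bound $k$.

If $U_i\ge(1+\epsilon)L_i$ for all $i$, for a fixed $0<\epsilon\le1$, we give an $O(1/\epsilon^5)$-approximation in polynomial time, however widely the bounds vary. Without a gap, and even if $L_i=U_i$ for all $i$, we give an $O(1+\max_iL_i/\min_iU_i)$-approximation in quasi-polynomial time. The second result rounds a linear program while meeting a subset sum equation exactly.

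\medskip
\noindent\textbf{Keywords:} $k$-Center, $k$-Supplier, Lower Bound, Upper Bound, Non-uniform Bounds, Approximation.
\end{abstract}

\section{Introduction}

A clustering is often useful only if its clusters have the right sizes. A small cluster may fail to keep its members anonymous or to pay for its center, and a large one overloads its center. When the centers are schools, clinics or servers, both limits vary from one center to the next.

In \emph{Lower and Upper bounded $k$-Supplier} (LUkS), we open at most $k$ facilities and assign every client to one of them, so that an open facility $i$ serves between $L_i$ and $U_i$ clients. The aim is to minimise the largest distance from a client to its facility. \emph{Lower and Upper bounded $k$-Center} (LUkC) is the case in which the facilities and the clients are the same points. An approximation is \emph{true} if it violates no constraint.

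True constant factor approximations are known for non-uniform upper bounds alone~\cite{CHK,An} and for non-uniform lower bounds alone~\cite{AS}. The algorithms for both bounds together~\cite{Ding,RS,GGD} need one of them to be uniform. In that case some cluster size is acceptable to every facility. Without such a size, two neighbouring facilities need not be interchangeable. If $L_i=U_i$ for all $i$, even feasibility is a subset sum problem.

We allow both bounds to be non-uniform. Our first result needs only a constant gap between the two bounds of each facility. Throughout, $n$ is the total number of clients and facilities, and all algorithms are deterministic.

\begin{theorem}\label{thm:gap}
Let $0<\epsilon\le1$. On instances with $U_i\ge(1+\epsilon)L_i$ for every facility $i$, LUkS and LUkC admit a true $O(1/\epsilon^5)$-approximation in time $n^{O(1/\epsilon^2)}$.
\end{theorem}

Our second result needs no gap.

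\begin{theorem}\label{thm:ratio}
Let $\rho=\max\{1,\lceil\max_iL_i/\min_iU_i\rceil\}$. LUkS and LUkC admit a true $O(\rho)$-approximation in time $n^{O(\log^{12}n)}$.
\end{theorem}

The parameter $\rho$ is constant if the lower bounds are within a constant factor of each other, whatever the upper bounds. It is also constant if the upper bounds are within a constant factor of each other, whatever the lower bounds.

Three earlier works are closest to ours. Ding et al.~\cite{Ding} and R\"osner and Schmidt~\cite{RS} gave true approximations for a uniform lower bound. Gupta, Grover and Dabas~\cite{GGD} treated either bound being uniform. For LUkS and LUkC they violate the upper bounds by a factor of $2$, or of $1+\epsilon$ when $2L_i\le U_i$ for all $i$. They asked for a true approximation with general lower bounds and a uniform upper bound. That case has $\rho=1$, so Theorem~\ref{thm:ratio} provides one in quasi-polynomial time. Table~\ref{tab} compares the results.

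\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|c|c|c|}
\hline
\textbf{Source}&\textbf{Assumption}&\textbf{Factor}&\textbf{Violation of $U_i$}&\textbf{Time}\\\hline
\cite{Ding,RS}&uniform lower bound&$13$&none&poly\\\hline
\cite{GGD}&one bound uniform&$O(1)$&$2$&poly\\\hline
\cite{GGD}&the same, and $2L_i\le U_i$&$O(1/\epsilon)$&$1+\epsilon$&poly\\\hline\hline
Theorem~\ref{thm:gap}&$(1+\epsilon)L_i\le U_i$&$O(1/\epsilon^5)$&none&poly\\\hline
Theorem~\ref{thm:ratio}&$\max L_i\le\rho\min U_i$&$O(\rho)$&none&quasi-poly\\\hline
Theorem~\ref{thm:two}&$2L_i\le U_i$&$15$&none&poly\\\hline
\end{tabular}
\caption{Results for LUkS, for fixed $\epsilon$.}\label{tab}
\end{table}

Theorem~\ref{thm:gap} also gives a guarantee for arbitrary bounds, at the price of a small violation.

\begin{corollary}\label{cor}
Fix $0<\epsilon\le1$. For arbitrary bounds, one can compute in polynomial time a solution whose radius is $O(1/\epsilon^5)$ times the optimum, which opens at most $k$ facilities, and in which an open facility $i$ serves between $L_i$ and $\max\{U_i,\lceil(1+\epsilon)L_i\rceil\}$ clients.
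\end{corollary}

When the gap is a factor of two, a short argument gives a small constant.

\begin{theorem}\label{thm:two}
Suppose $2L_i\le U_i$ for every $i$. A true $\alpha$-approximation for $k$-Supplier ($k$-Center) with non-uniform upper bounds gives, with polynomial overhead, a true $(\alpha+4)$-approximation for LUkS (LUkC). With~\cite{An}, the factors are $15$ and $13$ respectively.
\end{theorem}

\subsection{Related Work}

Without bounds, the best possible factors are $2$ for $k$-Center and $3$ for $k$-Supplier, unless P$=$NP~\cite{HS}. Khuller and Sussmann~\cite{KS} gave a factor of $6$ for $k$-Center with a uniform upper bound. For non-uniform upper bounds, Cygan et al.~\cite{CHK} obtained the first constant. An et al.~\cite{An} improved it to $9$, and gave $11$ for $k$-Supplier. For non-uniform lower bounds, Ahmadian and Swamy~\cite{AS} gave a factor of $3$. Goyal and Jaiswal~\cite{GJ} studied bounds attached to the $k$ clusters rather than to the facilities, in time exponential in $k$.

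For facility location with both bounds, Friggstad et al.~\cite{FRS} allow non-uniform lower bounds and violate both bounds. The framework of~\cite{GGD} also covers facility location and $k$-Median, and violates only the upper bounds. Our results do not extend to these objectives.

We use several classical tools. Threshold graphs are from~\cite{HS}. Shifting fractional openings towards larger facilities is the idea behind~\cite{CHK,An}. Our discrepancy bound builds on the dyadic rounding of Lov\'asz, Spencer and Vesztergombi~\cite{LSV} and the floating variables of B\'ar\'any and Grinberg~\cite{BG}. Fourier analysis was used to hit exact targets in~\cite{KLP,BDM}, under symmetry or randomness assumptions that we do not have. Counting dissociated frequencies is in the spirit of Chang~\cite{Chang}. Lemma~\ref{lem:free} is a form of the tangle matroid of Robertson and Seymour~\cite{RSey}.

\subsection{High Level Idea}

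Suppose every facility has a gap. Once enough nearby facilities are open, their combined slack exceeds the lower bound of one more. The loads that the group can serve then form an interval, and the lower bounds can be repaired afterwards by closing facilities. This fails only where a few large facilities share few clients. We merge those into one facility that can be opened at several levels. What remains has no lower bounds, but the levels have different costs and the budget $k$ cannot be exceeded.

For both theorems we cut the instance into cells and solve a linear program. We then test how far the load of each facility can vary over its solutions. If some load can vary a lot, averaging two solutions creates spare capacity, which pays for the rounding. Otherwise every facility varies by much less than the load of any cell, so rounding errors can be passed from cell to cell.

With lower bounds, the second case still has to serve exactly the right number of clients. We guess polylogarithmically many facilities at which the optimum differs from a first rounding, and use them to cancel the remaining error. If no suitable set exists, the obstruction lies behind a small separator, and we recurse.

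\subsection{Organisation of the Paper}

Section~\ref{sec:frame} develops the common framework. Section~\ref{sec:gap} proves Theorems~\ref{thm:gap} and~\ref{thm:two}, and Section~\ref{sec:exact} proves Theorem~\ref{thm:ratio}. Section~\ref{sec:end} states what remains open. We have not optimised the constants.

\section{Framework for Non-uniform Bounds}\label{sec:frame}

\noindent\textbf{Problem Definitions:} An instance of LUkS has facilities $\F$, clients $\C$, a metric on $\F\cup\C$, an integer $k$, and integers $0\le L_i\le U_i$ with $U_i\ge1$. For LUkC, $\F$ is a co-located copy of $\C$. The \emph{load} of a facility is the number of clients it serves. The \emph{radius} of a solution is the largest distance from a client to its facility. We assume that the instance is feasible.

In a \emph{levelled instance}, facility $i$ has a lower bound $L_i$ and integer capacities $\max\{L_i,1\}\le U_i(1)\le\dots\le U_i(W)$. Opening it at \emph{level} $w$ costs $w$ and permits a load in $[L_i,U_i(w)]$. A closed facility has level $0$ and load $0$. The total cost must be at most $k$. Thus LUkS is the case $W=1$. Let $\Delta=\max_iL_i$, let $\rho$ be the least positive integer with $\Delta\le\rho\,U_i(1)$ for all $i$, and put
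\[\gamma=256W^2\rho.\]

\begin{lemma}\label{lem:main}
Given a levelled instance that has a solution of radius at most a given $r$, one can compute a solution of radius at most $360\gamma r$
\begin{itemize}
\item[(a)] in time $n^{O(W)}$ if $\Delta=0$;
\item[(b)] in time $n^{O(\log^{12}n)}$ if $W=1$.
\end{itemize}
\end{lemma}

This section proves (a) and all but one case of (b). To \emph{guess} a quantity means to try all its values and keep an output that is verified to be a solution.

\subsection{Dividing the instance into cells}

Let $G$ be the bipartite graph joining a client and a facility when their distance is at most $r$. We treat each component of $G$ separately, using the smallest budget for which the algorithm succeeds on it. So assume that $G$ is connected. Fix a solution $O$ of radius at most $r$ in which open facilities have positive load.

Let $J$ be a maximal set of clients no two of which have a common neighbour. Attach each vertex of $G$ to a member of $J$ nearest to it in $G$. This member is within two edges of a client and three edges of a facility. Hence the graph on $J$ that joins members within six edges is connected.

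The vertices of any connected graph can be ordered cyclically, in polynomial time, so that consecutive vertices are within three edges~\cite{Kar}. So we can order $J$ cyclically with consecutive members within $18$ edges of $G$.

If $|J|<2\gamma$, all distances are at most $36\gamma r$. It then suffices to choose levels and loads of total cost at most $k$ and total load $|\C|$, which a dynamic program does.

Otherwise, cut the cyclic order into runs of between $\gamma$ and $2\gamma-1$ members. A \emph{cell} consists of the vertices attached to one run. Let $H$ be the graph on cells in which two cells are adjacent if they are consecutive or joined by an edge of $G$. Two facts are immediate.
\begin{itemize}
\item Points in equal or adjacent cells are within distance $72\gamma r$.
\item $O$ opens at least $\gamma$ facilities in every cell, namely those serving its members of $J$.
\end{itemize}

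Let $b(c)$ be the number of clients in cell $c$. Two non-negative vectors on the cells are \emph{one step} apart if one can be turned into the other by moving mass, with each unit staying in its cell or going to an adjacent one. Being within a given number of steps is expressible by linear constraints.

A \emph{plan} gives each facility a level and a permitted real load, with total cost at most $k$. Its \emph{load vector} lists the total load in each cell.

\begin{lemma}\label{lem:plan}
A plan whose load vector is within five steps of $b$ yields a solution of radius at most $360\gamma r$.
\end{lemma}
\begin{proof}
Composing the steps gives a fractional assignment of the clients with the planned loads and distances at most $5\cdot72\gamma r$. The bounds are integers, so integrality of flows gives an integral assignment.
\end{proof}

\begin{lemma}\label{lem:path}
Let $v,v'$ be non-negative sequences of the same length and sum, with prefix sums $V_j,V'_j$. Suppose that
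\begin{itemize}
\item[(a)] $|V_j-V'_j|\le\min\{v_j,v'_j\}$ for all $j$, or
\item[(b)] $\max_j|V_j-V'_j|\le\min_jv_j$.
\end{itemize}
Then $v$ can be turned into $v'$ by moving each unit at most one position.
\end{lemma}
\begin{proof}
Either condition gives $V_{j-1}\le V'_j$ and $V'_{j-1}\le V_j$ for all $j$. So $(V_{j-1},V_j]$ meets $(V'_{l-1},V'_l]$ only if $|j-l|\le1$. Move from $j$ to $l$ the length of their intersection.
\end{proof}

\subsection{The three cases}

A \emph{state} $o$ of facility $i$ is a pair of integers $(w(o),x(o))$, its level and its load. It is either $(0,0)$, or has $1\le w(o)\le W$ and $\max\{1,L_i\}\le x(o)\le\min\{n,U_i(w(o))\}$. A \emph{selection} picks one state for each facility. A \emph{fractional selection} picks a probability distribution on the states of each facility. Its cost and loads are the expected ones.

Guess the smallest load $M$ of a cell in $O$, and a cell $c_0$ attaining it. Let (LP) ask for a fractional selection of cost at most $k$ such that:
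\begin{itemize}
\item its load vector $m$ is one step from $b$;
\item $m(c)\ge M$ for all $c$, and $m(c_0)=M$;
\item the expected number of open facilities in each cell is at least $\gamma$.
\end{itemize}
The solution $O$ satisfies (LP). A state \emph{survives} if (LP) has a solution giving it probability one. In particular, the states of $O$ survive. Put
\[B=\frac{M}{16W}.\]
The algorithm takes the first of the following cases that applies.
\begin{description}
\item[Case 1.] $M\le64W\Delta$.
\item[Case 2.] Some facility $i_0$ has two surviving states whose loads differ by more than $B$.
\item[Case 3.] For each facility, the loads of its surviving states lie in an interval of length $B$.
\end{description}

\subsection{Rounding with spare capacity}

\begin{lemma}\label{lem:spare}
In Cases 1 and 2, a plan whose load vector is within three steps of $b$ can be computed in time polynomial in $n$ and $W$.
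\end{lemma}
\begin{proof}
In Case 1, start with any solution of (LP).

In Case 2 we have $B>4\Delta$. Average two solutions of (LP) that fix $i_0$ to the two states. Then open $i_0$ at the level of the state with the larger load, keeping the average load. This load exceeds $B/2>\Delta$, so it is permitted, and $i_0$ has spare capacity at least $B/2$. The cost is now at most $k+W$. We leave $i_0$ untouched until the end.

In both cases let $m$ be the load vector.

\medskip\noindent\emph{Preparing the cells.} In each cell, pass to a basic solution with the same cost, load and expected number of open facilities. At most three facilities of the cell stay fractional, so at least $\gamma-4$ facilities other than $i_0$ are integrally open.

Among these, call the $5W$ with the smallest loads \emph{donors} and the others \emph{anchors}. There are at least $\gamma/2$ anchors. Let $\lambda(c)$ be the largest load of a donor and $A(c)$ the total load of the anchors. Put $\Lambda(c)=\max\{\Delta,W\lambda(c)\}$. Note that $A(c)\ge\gamma\lambda(c)/2$. Call $c$ \emph{sparse} if $A(c)\le64W\Delta$.
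\begin{itemize}
\item If $c$ is not sparse, then $A(c)\ge\Lambda(c)$.
\item If $c$ is sparse, then $W\lambda(c)\le128W^2\Delta/\gamma\le\Delta$, so $\Lambda(c)=\Delta$. The anchors have spare capacity at least $\gamma\Delta/(2\rho)-64W\Delta\ge\Delta$.
\end{itemize}

Replace each fractional facility by a mixture of at most two states $(w_1,x_1)$ and $(w_2,x_2)$, where $x_1\le x_2$, with the same load and no larger cost. If $x_1=x_2$, keep the cheaper state. If $x_1<x_2$ and $w_2\le w_1$, both states are open, so level $w_2$ permits the average load and we use it.

Otherwise $w_1<w_2$ and $x_1<x_2$. We call such a facility \emph{split}, with \emph{width} $x_2-x_1$, and write $y$ for the probability of its second state. From now on, loads in states may be real.

\medskip\noindent\emph{The sweep.} Visit the cells in cyclic order, ending with $c_0$. At most one split facility, the \emph{carry}, is left over from earlier cells. So at cell $c$ at most four split facilities are at hand. Do the following.
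\begin{enumerate}
\item For each of them with width above $\Lambda(c)$, take $W$ unused donors of $c$. Raise $y$ continuously. Keep the total cost fixed by gradually closing these donors, one after another. Keep the total load fixed by adjusting $x_2$. Stop when $y=1$ or the width is $\Lambda(c)$.
\item While two split facilities are at hand, including partly closed donors, change their two probabilities so that the total load is fixed and the cost does not rise, until one becomes integral. A remaining split facility is the new carry.
\item If $c$ is sparse, put the carry in its first state and give the released load, which is at most $\Delta$, to the anchors of $c$.
\end{enumerate}

Step 1 is valid. It needs a cost of at most $W$, which $W$ donors can supply. As $y$ rises at unit rate, they release load at rate at most $W\lambda(c)\le x_2-x_1$. The load of the facility is $x_1+y(x_2-x_1)$, so $x_2$ never increases. It also stays at least $\Lambda(c)\ge\Delta$, so it remains permitted. A partly closed donor has width at most $\lambda(c)$.

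Hence the carry leaving $c$ has width at most $\Lambda(c)$. Its load stays in its current interval $[x_1,x_2]$ for the rest of the algorithm.

\medskip\noindent\emph{The last cell.} In Case 1, $c_0$ is sparse, so the sweep ends with a plan. Put $\zeta=0$.

In Case 2, put the last carry, if any, in its first state and close $W$ unused donors of $c_0$. The cost falls to at most $k$. Since $A(c_0)\le M$, we have $W\lambda(c_0)\le B/8$ and $\Lambda(c_0)\le B/4$. So the released load $\zeta$ is at most $B/2$. Giving it to $i_0$ yields a plan.

\medskip\noindent\emph{The distance moved.} Let $m'$ be $m$ with $\zeta$ moved from $c_0$ to the cell of $i_0$ (so $m'=m$ in Case 1). It is one step from $m$ by Lemma~\ref{lem:path}(b).

Let $m''$ be the final load vector. At a cell $c\ne c_0$, the prefix sums of $m'$ and $m''$ differ by the later change in the load of the carry leaving $c$. This is zero if $c$ is sparse. Otherwise it is at most
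\[\Lambda(c)\le A(c)\le\min\{m'(c),m''(c)\}.\]
By Lemma~\ref{lem:path}(a), $m''$ is one step from $m'$.
\end{proof}

\subsection{Case 3 without lower bounds}

\begin{lemma}\label{lem:narrow}
In Case 3 with $\Delta=0$, a plan whose load vector is within two steps of $b$ can be computed in time $n^{O(W)}$.
\end{lemma}
\begin{proof}
Guess how many facilities $O$ has at each level $0,\dots,W$. Solve (LP) over the surviving states with these expected counts, and let $m$ be the load vector. Merge the states of facility $i$ at level $w$ into one state with their average load $x_{iw}$. If $\ell_i$ is the least surviving load of $i$, then $x_{iw}\in[\ell_i,\ell_i+B]$.

Join facility $i$ to level $w$ if this level has positive probability. Visit the cells in order. While the facilities of the visited cells and the levels span a cycle, shift probability alternately along it until an edge disappears. This preserves the counts. Choose the direction in which the total load does not decrease. Then restore the total load by lowering the values $x_{iw}$ of the facilities on the cycle towards $\ell_i$. This is permitted because there are no lower bounds.

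After each cell the graph is a forest with $W+1$ level vertices, so at most $W$ visited facilities are fractional. Among the visited facilities only these change later, each by at most $B$. So every prefix sum of the load vector changes by at most $WB\le M$, and Lemma~\ref{lem:path}(b) applies.

At the end no edge is fractional. Indeed, the counts are integers, so a vertex with one fractional edge has two, and there would be a cycle. The cost equals that of $O$.
\end{proof}

Lemmas~\ref{lem:plan}, \ref{lem:spare} and~\ref{lem:narrow} prove Lemma~\ref{lem:main}(a). For (b), only Case 3 remains, and it is treated in Section~\ref{sec:exact}.

\section{Removing the lower bounds when $(1+\epsilon)L_i\le U_i$}\label{sec:gap}

Guess the optimal radius $r$ and form $G$ as before. For a set $Y$ of facilities, let $\Gamma(Y)$ be its set of neighbours in $G$, and let $L(Y)$ and $U(Y)$ be the sums of its bounds. Delete every facility with $|\Gamma(i)|<L_i$, as the optimum opens none of them.

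We use the following simple case of the Mendelsohn--Dulmage principle~\cite{MD}.

\begin{lemma}\label{lem:reserve}
Suppose the clients are assigned to groups, with at most $u_K$ clients in group $K$. Suppose each group has a reserve of at least $\ell_K$ clients, where $\ell_K\le u_K$, and the reserves are disjoint. Then we can give every group between $\ell_K$ and $u_K$ clients by moving clients only to the group that reserves them.
\end{lemma}
\begin{proof}
While a group has fewer than $\ell_K$ clients, move to it a client of its reserve that it does not have. No client moves twice.
\end{proof}

\noindent\textbf{Forming the cores.} Put $t=\lceil1/\epsilon\rceil+1$. We build sets of facilities, called \emph{cores}, with pairwise disjoint neighbourhoods. Take the facilities with $L_i\ge1$ in non-increasing order of $L_i$. For facility $i$, consider the cores $K$ with $\Gamma(K)\cap\Gamma(i)\ne\emptyset$.
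\begin{itemize}
\item If one of them has $|\Gamma(K)|\ge tL_i$, make $i$ a \emph{follower} of that core.
\item Otherwise, merge $i$ and all these cores into a new core with \emph{center} $i$. It inherits their followers.
\end{itemize}
Call a final core $K$ with center $i$ \emph{critical} if $|\Gamma(K)|<t^2L_i$.

\begin{lemma}\label{lem:core}
Let $K$ be a final core with center $i$.
\begin{itemize}
\item[(a)] Its members and followers are within distance $4tr$ of $i$.
\item[(b)] Every follower has lower bound at most $|\Gamma(K)|/t$. If $K$ is not critical, so does every member.
\item[(c)] If $K$ is critical, $Y\subseteq K$ and $L(Y)\le|\Gamma(K)|$, then $|Y|<t^2$.
\end{itemize}
\end{lemma}
\begin{proof}
Every member has lower bound, and hence degree, at least $L_i$. This gives (c).

Let $K'$ be a core that was merged with $i$, so that $|\Gamma(K')|<tL_i$. The graph on $K'\cup\Gamma(K')$ is connected. On a shortest path between two facilities in this graph, the first, third, fifth and subsequent odd facilities have disjoint neighbourhoods. There are therefore at most $t-1$ of them, and the path has at most $4t-6$ edges. Since $i$ is two edges from $K'$ and a follower is two edges from $K$, (a) follows.

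For followers, (b) holds because cores only grow. Every member has lower bound less than $tL_i$, which is at most $|\Gamma(K)|/t$ if $K$ is not critical.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:gap}:} Build a levelled instance with $W=t^2$ and no lower bounds. Replace each critical core $K$ by one facility at its center, with capacities
\[U_K(w)=\max\{U(Y):Y\subseteq K,\ |Y|\le w,\ L(Y)\le|\Gamma(K)|\}.\]
Every other facility keeps its capacity at all levels.

The members of $K$ opened by the optimum serve only clients of $\Gamma(K)$, so their lower bounds sum to at most $|\Gamma(K)|$. By Lemma~\ref{lem:core}, the levelled instance has a solution of radius at most $(4t+1)r$. Lemma~\ref{lem:main}(a) finds one of radius $O(t^5)r$ in time $n^{O(t^2)}$.

Replace each opened critical core by a set attaining its capacity. This leaves at most $k$ \emph{chosen} facilities. The chosen members and followers of a core $K$, if there are any, form a group $Y_K$. Each chosen facility with $L_i=0$ forms a group by itself, and needs no reserve. The solution assigns the clients to groups, within their total capacities.

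Order $Y_K$, with the members first if $K$ is critical, and let $P_j$ be the set of its first $j$ facilities. Let $j_0$ be the largest $j$ with $L(P_j)\le|\Gamma(K)|$. Every facility after position $j_0$ has lower bound at most $|\Gamma(K)|/t$. So, for $j_0\le j<|Y_K|$,
\[U(P_j)-L(P_j)\ \ge\ \epsilon L(P_{j_0})\ \ge\ \epsilon\Bigl(1-\frac1t\Bigr)|\Gamma(K)|\ \ge\ \frac{|\Gamma(K)|}{t}.\]
Thus $U(P_j)\ge L(P_{j+1})$, and the intervals $[L(P_j),U(P_j)]$ for $j\ge j_0$ cover $[L(P_{j_0}),U(Y_K)]$.

Apply Lemma~\ref{lem:reserve} with reserves $\Gamma(K)$, $\ell_K=L(P_{j_0})$ and $u_K=U(Y_K)$. In each group, open a set $P_j$ whose interval contains the number of clients of the group, and distribute these clients within the bounds. By Lemma~\ref{lem:core}(a), the radius grows by $O(t)r$. \qed

\medskip\noindent\textbf{Proof of Corollary~\ref{cor}:} Raise each $U_i$ to $\max\{U_i,\lceil(1+\epsilon)L_i\rceil\}$. This does not increase the optimum, and Theorem~\ref{thm:gap} applies. \qed

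\medskip\noindent\textbf{Proof of Theorem~\ref{thm:two}:} Give the deleted facilities capacity zero, ignore the lower bounds, and compute a solution of radius at most $\alpha r$. Take the facilities it uses in non-increasing order of $L_i$. A facility joins the group of an earlier \emph{leader} with which it shares a neighbour. If there is none, it becomes a leader.

A leader $i$ has $U_i-L_i\ge L_i$, which is at least every lower bound in its group. As above, the group can therefore serve any number of clients from $L_i$ to its total capacity. Apply Lemma~\ref{lem:reserve} with reserves $\Gamma(i)$. Each group has diameter at most $4r$, so the radius is at most $(\alpha+4)r$. \qed

\section{Meeting the totals exactly when there is no gap}\label{sec:exact}

We now treat Case 3 with $W=1$, so that $M=16B$. Only surviving states are used.

\subsection{Subproblems and separators}

A \emph{subproblem} consists of the following.
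\begin{itemize}
\item A set $V$ of cells that is connected in $H$. Its \emph{boundary} is the set of cells outside $V$ with a neighbour in $V$.
\item A set $\Sigma_i$ of surviving states for each facility $i$ in $V$.
\item An integer $\kappa$, and integers $\alpha(c),\beta(c)$ for each boundary cell $c$, all between $0$ and $n$.
\end{itemize}

A vector $m$ on $V$ is \emph{admissible} if $m\ge M$ and there are numbers $g(c,c')\ge0$ as follows. They are indexed by ordered pairs of equal or adjacent cells, at least one of which lies in $V$. The row sum at $c$ is $b(c)$ for $c\in V$ and $\alpha(c)$ on the boundary. The column sum at $c$ is $m(c)$ for $c\in V$ and $\beta(c)$ on the boundary. Here $g(c,c')$ stands for the clients of $c$ that are served in $c'$. The admissible vectors form a polytope, and they all have the same sum.

A \emph{witness} is a selection from the sets $\Sigma_i$ of cost $\kappa$ whose load vector is admissible. An \emph{answer} is a selection of cost $\kappa$ whose load vector is within four steps of an admissible vector. A linear program tests whether a selection is an answer. We will find an answer whenever a witness exists.

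\medskip\noindent\textbf{Splitting.} To \emph{split} a subproblem at a non-empty set $S\subseteq V$, solve every component of $H[V\setminus S]$ recursively, for all values of $\kappa,\alpha,\beta$. Then look for
\begin{itemize}
\item one answered subproblem for each component,
\item states for the facilities in $S$, giving each cell of $S$ load at least $M$, and
\item integers $g(c,c')$ on the remaining pairs,
\end{itemize}
such that the total cost is $\kappa$ and the row and column sums are right on $S$ and on the boundary of $V$. A dynamic program finds them by adding one choice at a time and recording the cost and these sums and loads. If the boundary has $f$ cells, it takes time $n^{O(|S|+f)}$.

Any output is an answer. Suppose a witness exists and the recursive calls answer whenever they have witnesses. Then there is an output, since the witness has an integral $g$, which induces a witness in every component.

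\subsection{Frequencies}

Give state $o$ the \emph{label} $z(o)=(n+1)x(o)+w(o)$, and let $N=(n+1)(n^2+1)$. Two selections whose label sums agree modulo $N$ have the same total load and the same cost. Put
\[s=\lfloor\log_2N\rfloor+1,\quad \eta=\frac1{80s^2},\quad \eta'=\frac{\eta}{2s},\quad T=\frac{s^3}{\eta'^2},\quad \tau=sT=O(s^{10}).\]
Since $2^s>N$, the pigeonhole principle gives the following.
\begin{quote}
$(\ast)$ Any $s$ elements of $\mathbb Z_N$ satisfy a linear relation with coefficients in $\{0,\pm1\}$, not all zero.
\end{quote}

Write $\|\cdot\|$ for the distance to the nearest integer. For a \emph{frequency} $\theta\in\mathbb Z_N$, define
\[\delta_\theta(o,o')=\bigl\|\theta\,(z(o)-z(o'))/N\bigr\|,\qquad \spr(\theta)=\max_i\max_{o,o'\in\Sigma_i}\delta_\theta(o,o').\]
Both are even and subadditive in $\theta$. Call $\theta$ \emph{flat} if $\spr(\theta)\le\eta$.

Fix a reference state $\bar o_i\in\Sigma_i$. For flat $\theta$, let $h_\theta(i,o)$ be the number in $[-\eta,\eta]$ that is congruent to $\theta(z(o)-z(\bar o_i))/N$ modulo $1$. For a fractional selection $p$, let $h_\theta(p)$ be the expectation of $\sum_ih_\theta(i,o_i)$.

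The functions $h_\theta$ span a space of dimension less than $s$. Indeed, apply $(\ast)$ to any $s$ flat frequencies. The corresponding combination of their functions is integer valued and at most $s\eta<1$ in absolute value, so it is zero.

\subsection{Rounding with small errors}

\begin{lemma}\label{lem:sign}
Let $g_1,g_2,\dots$ be finitely many reals in $[-1,1]$, and let $v_1,v_2,\dots$ be vectors of norm at most $1$ in a normed space of dimension less than $s$. In polynomial time one can find signs $\sigma_j$ such that every prefix sum of $\sum_j\sigma_jg_j$ lies in $[-4,4]$ and $\sum_j\sigma_jv_j$ has norm at most $6s^2$.
\end{lemma}
\begin{proof}
Choose $l_0$ with $s\le2^{l_0}<2s$. At the start of round $l=0,\dots,l_0-1$, each term $(g,v)$ has $|g|\le2^{-l}$ and $v$ of norm at most $2^l$. Negate terms so that $g\ge0$. Pair the terms with $g>2^{-l-1}$ consecutively, and replace each pair by its difference, placed at the later position. If the last such term is unpaired, give it sign $+$ and remove it.

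Any signs for the new sequence induce signs for the old one, and corresponding prefix sums differ by at most one term. So these rounds contribute at most $2$ to a prefix sum. The removed vectors have total norm at most $2s$.

The remaining terms have $|g|\le1/s$ and vectors of norm at most $2s$, and they span at most $s$ dimensions. Introduce them in order, each with coefficient $0$. Whenever $s+1$ coefficients lie in $(-1,1)$, move them along a linear dependence until one reaches $\pm1$, where it stays. At the end, set the undecided coefficients to $1$.

Just after a prefix is processed, its weighted sum is zero and at most $s$ of its coefficients are undecided. Each of these later changes by at most $2$. This contributes at most $2$ to a prefix sum and at most $4s^2$ to the norm.
\end{proof}

Order the cells of $V$ so that consecutive cells are within three edges of $H[V]$~\cite{Kar}. Prefix sums of load vectors refer to this order.

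\begin{lemma}\label{lem:round}
In a fractional selection from the sets $\Sigma_i$, any chosen set of facilities can be rounded in polynomial time so that every prefix sum of the load vector changes by at most $5B$, and $h_\theta$ changes by at most $13s^2\eta$ for every flat $\theta$.
\end{lemma}
\begin{proof}
First make the probabilities multiples of $2^{-l}$, with $l=O(\log n)$ large enough that the two errors are at most $B$ and $s^2\eta$.

At each facility, an even number of states have a probability that is an odd multiple of $2^{-l}$. Pair them up, and list the pairs in the order of their cells. The two states of a pair differ by at most $B$ in load and by at most $2\eta$ in each $h_\theta$. Apply Lemma~\ref{lem:sign}, with the maximum over flat $\theta$ as the norm. Shift $2^{-l}$ within each pair in the direction given by its sign.

All probabilities are now multiples of $2^{-l+1}$, and the errors are at most $2^{-l}\cdot4B$ and $2^{-l}\cdot12s^2\eta$. Repeat down to $l=1$ and sum the errors.
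\end{proof}

\subsection{The algorithm}

Step 1 below handles small balanced separators. If it does not apply, then $|V|>\tau$, and deleting any set of at most $\tau$ cells from $H[V]$ leaves a \emph{giant} component with more than $3|V|/4$ cells.

\medskip\noindent\textbf{Algorithm Solve.}
\begin{enumerate}
\item If some $S\subseteq V$ with $1\le|S|\le\tau$ leaves no component with more than $3|V|/4$ cells, split at $S$ and stop.
\item Guess the values $h_\theta(o^*)$ of a witness $o^*$ on a basis chosen among the functions $h_\theta$. They are multiples of $1/N$ in $[-n,n]$. Let $Q$ be the polytope of fractional selections $p$ that have an admissible load vector and satisfy $h_\theta(p)=h_\theta(o^*)$ for all flat $\theta$. Take $p^0\in Q$ and round it to a selection $o^0$ by Lemma~\ref{lem:round}.
\item For every non-flat $\theta$ and every $S\subseteq V$ with $1\le|S|\le\tau$, split at $S$. In the giant component, use the restricted sets $\{o\in\Sigma_i:\delta_\theta(o,o^0_i)\le\eta'\}$.
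\item Guess a set $Z$ of at most $\tau$ facilities and the states of $o^*$ on $Z$. Find $p^1\in Q$ that equals $o^*$ on $Z$. Round $(o^0+p^1)/2$ outside $Z$ by Lemma~\ref{lem:round}. Try all ways of giving each $i\in Z$ the state $o^0_i$ or $o^*_i$.
\item Return any answer found.
\end{enumerate}

\begin{lemma}\label{lem:time}
Started on the set of all cells, Solve takes time $n^{O(\log^{12}n)}$.
\end{lemma}
\begin{proof}
A recursive call either shrinks $V$ by a factor of at least $4/3$, or is made on the giant component in Step 3. In the second case the frequency used has $\spr(\theta)\le2\eta'$ in that call and all its descendants.

Suppose a chain of calls contains $s$ calls of the second kind. Apply $(\ast)$ to their frequencies, and let $\theta$ be the last one with a non-zero coefficient. When $\theta$ was used, subadditivity gave $\spr(\theta)\le2s\eta'=\eta$. But $\theta$ was not flat, a contradiction.

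So the depth is $O(s)$, and every boundary has $O(s\tau)=O(s^{11})$ cells. Each call makes $n^{O(s^{11})}$ recursive calls and does $n^{O(s^{11})}$ other work.
\end{proof}

\subsection{Correctness}

Suppose that Step 1 does not apply. For $P\subseteq V$, let $\partial P$ be the set of cells of $P$ with a neighbour in $V\setminus P$. The function $|\partial P|$ is submodular. Call $P$ \emph{small} if $|P|<|V|/4$.

We identify a set $Z$ of facilities in distinct cells with the set of those cells. Call $Z$ \emph{free} if $|Z\cap P|\le|\partial P|$ for every small $P$.

\begin{lemma}\label{lem:free}
If $Z$ is free and $|Z|\le\tau$, there is a small set $P_Z\supseteq Z$ with $|\partial P_Z|\le\tau$ such that adding to $Z$ any facility outside $P_Z$ keeps it free.
\end{lemma}
\begin{proof}
Call a small $P$ \emph{full} if $|Z\cap P|=|\partial P|$. The empty set and each single cell of $Z$ are full. Let $P$ and $P'$ be full. Submodularity and freeness on $P\cap P'$ give
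\[|\partial(P\cup P')|\le|Z\cap(P\cup P')|\le\tau.\]
The giant component left by deleting $\partial(P\cup P')$ lies inside $P\cup P'$ or outside it. It is too large to lie inside. So $P\cup P'$ is small, and hence full. Let $P_Z$ be the union of all full sets.
\end{proof}

\begin{lemma}\label{lem:correct}
If a subproblem has a witness, Solve returns an answer.
\end{lemma}
\begin{proof}
Use induction on $|V|$. If Step 1 applies, we are done. Otherwise fix a witness $o^*$, and consider the correct guess in Step 2. Write $d_i(\theta)=\delta_\theta(o^*_i,o^0_i)$, and call $i$ \emph{$\theta$-far} if $d_i(\theta)>\eta'$.

\medskip\noindent\emph{Choosing $Z$.} Start with $Z=\emptyset$. While some non-flat $\theta$ has $\sum_{i\in Z}d_i(\theta)^2\le s$, select it and add a batch of $T$ facilities that are $\theta$-far. Add them one at a time, each outside the current $P_Z$.

Fewer than $s$ frequencies are ever selected. Otherwise apply $(\ast)$ to the first $s$, say $\theta_1,\dots,\theta_s$, and let $j$ be the first index with a non-zero coefficient. As $\theta_j\ne0$, we have $j<s$, so its batch $Z_j$ was completed. Every later $\theta_l$ has $\sum_{i\in Z_j}d_i(\theta_l)^2\le s$. Hence
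\[\sqrt T\,\eta'<\Bigl(\sum_{i\in Z_j}d_i(\theta_j)^2\Bigr)^{1/2}\le\sum_{l>j}\Bigl(\sum_{i\in Z_j}d_i(\theta_l)^2\Bigr)^{1/2}\le s^{3/2},\]
which contradicts the choice of $T$. So $|Z|\le\tau$ throughout.

Suppose a batch cannot be completed. Then all $\theta$-far facilities lie in $P_Z$. Take $S=\partial P_Z$, or any single cell if $P_Z$ is empty. The giant component avoids $P_Z$, so $o^*$ is still a witness after the restriction in Step 3. That step then finds an answer.

Otherwise the process ends with a free $Z$ such that
\begin{equation}\label{eq:energy}
\sum_{i\in Z}d_i(\theta)^2>s\qquad\text{for every non-flat }\theta.
\end{equation}
We show that Step 4 succeeds with this $Z$. Let $p'$ be the result of its rounding. It is integral outside $Z$, and each $i\in Z$ takes $o^0_i$ or $o^*_i$ with probability $1/2$ each. By Lemma~\ref{lem:round}, every flat $\theta$ satisfies
\begin{equation}\label{eq:phase}
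|h_\theta(p')-h_\theta(o^*)|\le13s^2\eta+\tfrac12\cdot13s^2\eta<\tfrac14.
\end{equation}

\medskip\noindent\emph{Meeting the totals.} Draw a selection $o$ from $p'$, independently at each facility, and let $Y=\sum_i(z(o_i)-z(o^*_i))$. Write $e(x)=\exp(2\pi\sqrt{-1}\,x)$. Then
\[\Pr[Y\equiv0\bmod N]=\frac1N\sum_{\theta\in\mathbb Z_N}\mathbb E\,e(\theta Y/N).\]
For non-flat $\theta$, we use $|\cos\pi x|\le\exp(-\|x\|^2)$ and \eqref{eq:energy} to get
\[|\mathbb E\,e(\theta Y/N)|=\prod_{i\in Z}|\cos\pi d_i(\theta)|\le\exp(-s)<1/N.\]
For flat $\theta$, we have $\theta Y/N\equiv h_\theta(o)-h_\theta(o^*)$ modulo $1$, so
\[\mathbb E\,e(\theta Y/N)=e\bigl(h_\theta(p')-h_\theta(o^*)\bigr)\prod_{i\in Z}\cos\pi\bigl(h_\theta(i,o^*_i)-h_\theta(i,o^0_i)\bigr).\]
Each cosine is positive because $2\eta<1/2$. By \eqref{eq:phase}, the real part of the whole term is non-negative.

The term $\theta=0$ equals $1$, and the non-flat terms sum to less than $1$ in absolute value. So the probability is positive. Fix an outcome $o$ with $Y\equiv0$. It has cost $\kappa$ and the same total load as $o^*$.

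\medskip\noindent\emph{The distance moved.} Let $m$ be the average of the load vectors of $p^0$ and $p^1$. It is admissible. Let $a'$ and $a$ be the load vectors of $p'$ and $o$. The prefix sums of $a'-m$ are at most $7.5B$ in absolute value.

The vector $a-a'$ is supported on $Z$, with entries at most $B/2$ in absolute value. Its sum $\xi$ satisfies $|\xi|\le7.5B$, because $a$ and $m$ have the same sum. Let $q$ be $a-a'$ with $\xi$ subtracted at the last cell. Then $q$ sums to zero and $m+q\ge M-8B=8B$.

We claim that $m+q$ is one step from $m$. Let $D$ be a non-empty proper subset of $V$, and let $X$ be the non-empty set of its neighbours in $V\setminus D$. By Hall's theorem it suffices to show $q(D)\le m(X)$. As $m\ge16B$, it is enough that $q(D)\le8B|X|$.

If $|X|\ge|Z|$, then $q(D)\le|Z|B/2+7.5B\le8B|X|$. Otherwise $|X|\le\tau$. Let $P$ be the complement in $V$ of the giant component left by deleting $X$. Then $P$ is small and $\partial P\subseteq X$, so $|Z\cap P|\le|X|$. The giant component lies inside $D$ or outside it, so $P$ contains $V\setminus D$ or $D$. Since $q$ sums to zero,
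\[|q(D)|\le|X|B/2+7.5B\le8B|X|.\]
This proves the claim.

Finally, $a-(m+q)$ sums to zero, and its proper prefix sums are those of $a'-m$. By Lemma~\ref{lem:path}(b), $m+q$ can be turned into $a$ by moves between consecutive cells, which take three steps. So $a$ is within four steps of $m$, and $o$ is an answer.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:ratio}:} In Case 3, run Solve on the set of all cells with all surviving states, for each $\kappa\le\min\{k,n\}$. The boundary is empty, and $O$ is a witness for one value of $\kappa$. An answer is a plan whose load vector is within five steps of $b$. So Lemmas~\ref{lem:plan}, \ref{lem:spare}, \ref{lem:time} and~\ref{lem:correct} prove Lemma~\ref{lem:main}(b). Guess the optimal radius and apply that lemma, with $\gamma=256\rho$. \qed

\section{Conclusion and Future Work}\label{sec:end}

We gave true approximations for $k$-Center and $k$-Supplier when both bounds are non-uniform. If every facility has a constant gap, the factor is constant and the time is polynomial. If the largest lower bound is at most a constant times the smallest upper bound, the factor is constant without any gap, and the time is quasi-polynomial.

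\medskip\noindent\textbf{Future Work:} We do not obtain a true constant factor for arbitrary bounds. The instances left open contain facilities with almost no gap together with bounds of very different magnitudes. For them, Corollary~\ref{cor} still needs a violation. We also do not know whether Theorem~\ref{thm:ratio} holds in polynomial time, or whether the factor in Theorem~\ref{thm:gap} can be made independent of $\epsilon$.

\end{document}
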